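\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spr}{\operatorname{sp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Attribution Lottery:\\{\large Gradient Boosting Can Rank Collinear Features According to Any Probability Law}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

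\section*{Notation}
\begin{center}\small
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$m,\ \rho,\ \mu$ & Size of the collinear group, its pairwise correlation, and $\mu=\sqrt\rho$\\
$d,\ \eta,\ T$ & Tree depth, learning rate, number of trees\\
$(\pi,y)$ & Input distribution and regression function\\
$F_t,\ r_t,\ b_t$ & Model, residual $y-F_t$, and $b_t=(1-\eta)^t$\\
$\varphi_x,\ \psi_x$ & SHAP importance and gain importance of feature $x$\\
$\Delta_m$ & Probability vectors on $[m]=\{1,\dots,m\}$\\
\bottomrule
\end{tabular}
\end{center}

\begin{abstract}
Retraining a gradient-boosted model redistributes importance among collinear features. We ask which probability laws this redistribution can follow when the sample is large, the learning rate is small, and the data have no exact symmetry. For greedy trees of any depth $d\ge2$, every law occurs, to any accuracy. Given a law for the importance shares of $m$ features, we construct an \emph{open set} of data distributions on which both SHAP and gain importance follow it. In particular, every distribution on the $m!$ rankings occurs. Replacing a vanishing fraction of the rows gives a nearly independent draw. The draw can persist through convergence, when the predictions of all runs agree in the large-sample limit. The law is set by features that both importance measures report as negligible. The proof shows that greedy boosting can run fictitious play in an arbitrary symmetric game and write the outcome into its attributions. For stumps and exactly optimized trees, by contrast, the limiting law at any fixed training time is a point mass.
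\end{abstract}

\section*{Executive Summary}

\noindent\textbf{The problem.} Interchangeable features must be ranked by a fair coin, but real features are never exactly interchangeable. One might expect more data and smaller steps to settle the ranking.

\noindent\textbf{The theorem.} They need not settle it, and the randomness that remains can have any law (Theorem~\ref{thm:main}). This survives every sufficiently small perturbation of the data distribution.

\noindent\textbf{The mechanism.} Boosting drives unequal split gains into a tie. A hidden competition then selects a winner by timing (Lemma~\ref{lem:game}). The winner dictates how often each collinear feature is used (Theorem~\ref{thm:sim}).

\noindent\textbf{The scope.} The distributions are constructed. The theorem determines what can happen, and it does not say how often this happens in practice.

\section{Introduction}

Fit boosted trees to a very large table. Make the learning rate very small, switch off subsampling, and record the feature ranking. Now replace a tiny fraction of the rows and fit again. What can be said about the second ranking? We show that it can be a fresh draw from any distribution chosen in advance.

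\paragraph{A concrete example.}
Three instruments measure the same binary outcome. Each is sometimes wrong, and each keeps a log of its faults, so any one of them suffices for prediction. Suppose we want the rankings $1\succ2\succ3$, $2\succ3\succ1$ and $3\succ1\succ2$ to appear in about 40\%, 35\% and 25\% of retrainings, always with a tenfold gap between neighbors. It is enough to add further instruments whose logs contain rare errors, and to perturb the target slightly. The added columns receive almost no importance. The same frequencies appear for every nearby data distribution.

\medskip
\citet{impossibility} prove that no ranking of collinear features is faithful, stable and complete. Their flip rate of $1/2$ comes from exact symmetry. Away from symmetry they use a Gaussian approximation. The behavior of boosting itself enters through axioms, and they list deriving these axioms as an open problem. Their companion paper states the self-reinforcement of an early split as an empirical hypothesis \citep{firstmover}. Behind both papers is one question: \emph{what is the law of the attributions that boosting produces under retraining?}

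Existing theory suggests a tame answer. With softmax splits, boosting has a deterministic limit for small steps and large samples, with Gaussian fluctuations \citep{dd1,dd2,dd3}. With a near-optimal weak learner, independent runs come to agree in their predictions \citep{anchoring}. We study the ordinary greedy split rule, for which the answer is as far from tame as possible.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{The Attribution Lottery} (Theorem~\ref{thm:main}): every law on importance shares is approximately realized on an open set of problems, for every depth $d\ge2$ and every correlation $\rho\in(0,1)$.
\item \textbf{A simulation theorem} (Theorem~\ref{thm:sim}): greedy boosting can run fictitious play for any square payoff matrix, and its attributions record the time average of the play.
\item \textbf{A lottery game} (Lemma~\ref{lem:game}): an explicit game in which fictitious play locks into prescribed outcomes with prescribed frequencies, even under adversarial errors at every move.
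\end{enumerate}

\section{Setup: Greedy Boosting on a Collinear Group}\label{sec:setup}

Let $\cX$ be a finite input space described by binary features. A \emph{problem} is a pair $(\pi,y)$, where $\pi$ is a distribution of full support on $\cX$ and $y:\cX\to\R$. Problems carry the Euclidean topology. We write $\ip fg=\E_\pi[fg]$ and $\|f\|^2=\ip ff$. A training set in which every input occurs defines an empirical problem $(\hat\pi,\hat y)$, made of the input frequencies and the mean label at each input. Boosting on the rows is the same as boosting on this problem.

\paragraph{The algorithm.}
The \emph{gain} of splitting a node $A$ on a feature $x$, for a residual $r$, is
\[
\bigl\|\mathbf 1_A\bigl(\E[r\mid A,x]-\E[r\mid A]\bigr)\bigr\|^2 .
\]
A greedy tree splits each node of depth less than $d$ on the feature of largest gain, provided that gain is positive. Ties follow a fixed order. Each leaf predicts its mean residual. Boosting \citep{friedman} sets $F_0=0$ and $F_{t+1}=F_t+\eta h_t$, where $h_t$ is the greedy tree for $r_t$ and $0<\eta\le1/2$. Since $h_t$ is an orthogonal projection of $r_t$,
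\begin{equation}\label{eq:energy}
\|r_t\|^2-\|r_{t+1}\|^2=\eta(2-\eta)\|h_t\|^2 .
\end{equation}

\paragraph{Attributions.}
The \emph{SHAP importance} $\varphi_x(F)$ is the mean absolute Shapley value of $x$ in the game $S\mapsto\E_{X'}F(X_S,X'_{-S})$, where $X,X'\sim\pi$ are independent \citep{shap}. It is a seminorm in $F$ and is at most $2\sup|F|$. The \emph{gain importance} $\psi_x(T)$ is $\eta(2-\eta)$ times the total gain of the splits on $x$ in the first $T$ trees.

\paragraph{The reference model.}
Features come in \emph{blocks}. Block $k$ consists of a \emph{sensor} $x_k$ and \emph{flags} $w_{k,1},\dots,w_{k,d-1}$, all with values $\pm1$. Put
\[
z_k=x_k\prod_{l<d}w_{k,l},\qquad z=z_1 .
\]
Let $V_l=2\bigl(\frac{1-\rho}2\bigr)^l$ for $1\le l<d$, and let $V_d=0$. Under the \emph{reference distribution} $\pi_*$, the flags are independent with
\[
\E w_{k,l}=\sqrt{(1-V_l)/(1-V_{l+1})},
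\]
and all the $z_k$ equal one uniform sign that is independent of the flags. Thus the signs $\xi_k=zx_k$ are independent with mean $\mu$, and any two sensors have correlation $\rho$. Any $d$ features take all their joint values with positive probability, because they exhaust at most one block.

The \emph{collinear group} is $x_1,\dots,x_m$. All other blocks are auxiliary. Let $\varphi_*=\varphi_{x_1}(z_1)$, computed under $\pi_*$. In that game a coalition without $x_1$ has value $0$, and a coalition with $x_1$ has a value $v$ with $|v|\le1$ and $\E[x_1v]=\mu$. Hence $\mu\le\varphi_*\le1$.

\begin{definition}[Profile]\label{def:profile}
A run has \emph{profile} $q\in\Delta_m$, with accuracy $\eps$ and horizon $H$, if for all $T\le H/\eta$ and $j\in[m]$,
\[
|\varphi_{x_j}(F_T)-\varphi_*(1-b_T)q_j|\le\eps,\qquad
|\psi_{x_j}(T)-\rho(1-b_T^2)q_j|\le\eps,
\]
and both importances of every feature outside blocks $1,\dots,m$ are at most $\eps$.
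\end{definition}

So $q$ lists the shares of the group's importance throughout training, and the two measures agree on it.

\section{The Attribution Lottery}

A \emph{sample} from $(\pi,y)$ has independent rows with input $X\sim\pi$. The label is $y(X)$ plus independent centered Gaussian noise of any fixed positive variance.

\begin{theorem}[Attribution Lottery]\label{thm:main}
Fix $d\ge2$, $m\ge2$, $\rho,\eps\in(0,1)$ and $H\in[1,\infty]$. Let $(q_i)_{i\in\cC}$ be finitely many points of $\Delta_m$, with positive probabilities $(p_i)_{i\in\cC}$. There is an input space and a nonempty open set $\cU$ of problems, all satisfying $\|\pi-\pi_*\|_1<\eps$ and $\|y-z\|<\eps$, such that every problem in $\cU$ has the following properties.
\begin{enumerate}
\item[(i)] \textbf{Prescribed law.} Train on a sample of $n$ rows, with $\eta_n\sqrt n\to0$. Then for every $i\in\cC$,
\[
\liminf_{n\to\infty}\Pr[\text{the run has profile }q_i]\ge(1-\eps)p_i .
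\]
\item[(ii)] \textbf{Independent redraw.} Train again after replacing $n'$ rows by fresh ones, where $n'\to\infty$ and $\eta_nn/\sqrt{n'}\to0$. Then for all $i,j\in\cC$,
\[
\liminf_{n\to\infty}\Pr[\text{the two runs have profiles }q_i\text{ and }q_j]\ge(1-\eps)^2p_ip_j .
\]
\end{enumerate}
For $H<\infty$, the input space is the full cube on $m+2|\cC|+1$ blocks. For $H=\infty$, it has additional noise and one-hot features, and $F_T\to\hat y$ on $\cX$ as $T\to\infty$.
\end{theorem}

For small $\eps$, distinct profiles exclude each other, so the lower bounds determine the law up to mass $\eps$. Finitely supported laws are weakly dense, so every law on $\Delta_m$ is approximated. The set $\cU$ does not depend on $n$ or $\eta$. Because it is open, the randomness cannot be blamed on a symmetry or an exact tie in the population. The proof occupies \S\ref{sec:game}--\S\ref{sec:proof}.

\begin{corollary}[Every law on rankings]\label{cor:rank}
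Let $p$ be any distribution on the $m!$ rankings of the group, and let $\Lambda>1$ and $\eps>0$. On a nonempty open set of problems, in the regime of Theorem~\ref{thm:main}(i), each ranking $o$ has probability at least $(1-\eps)p_o-o(1)$ of the following event. At every $T\ge1/\eta$, both importances put the group in the order $o$, and each feature exceeds the next by a factor of at least $\Lambda$.
\end{corollary}

\begin{proof}
For each $o$ with $p_o>0$, give the feature of rank $l$ a share proportional to $(2\Lambda)^{-l}$. Apply Theorem~\ref{thm:main} with $H=\infty$ and a small enough accuracy, noting that $b_T\le1/e$ for $T\ge1/\eta$.
\end{proof}

\begin{corollary}[One dataset, many seeds]\label{cor:seed}
Suppose the profiles in Theorem~\ref{thm:main} exclude each other. Draw one sample of $n$ rows. Let a seed choose $\lfloor\alpha n\rfloor$ of them uniformly for training, with $\alpha\in(0,1)$ fixed, and let $P_i$ be the probability over the seed of profile $q_i$. If $\eta_n\sqrt n\to0$, then $\limsup_n\E(P_i-p_i)^2\le4\eps$.
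\end{corollary}

\begin{proof}
Two independent seeds choose training sets that differ in $\Theta(n)$ rows with probability tending to one. So (ii) gives $\E[P_iP_j]\ge(1-\eps)^2p_ip_j-o(1)$. These expectations sum to at most $1$, whence $\E P_i^2\le p_i^2+2\eps+o(1)$. Combine this with $\E P_i\ge(1-\eps)p_i-o(1)$.
\end{proof}

\section{A Game That Draws Lots}\label{sec:game}

Fictitious play \citep{brown} keeps a score for each strategy. It plays a strategy of highest score and adds that strategy's payoff column to the scores. We need a version with errors.

\begin{definition}[Approximate play]
Let $G\in\R^{\cK\times\cK}$ and $\cK'\subseteq\cK$. A \emph{$\tau$-play on $\cK'$} with steps $1\ge a_0\ge a_1\ge\dots>0$ consists of states $u^s\in\R^\cK$ and moves $k_s\in\arg\max_{k\in\cK'}u^s_k$ such that
\[
u^{s+1}-u^s\in a_s\bigl(Ge_{k_s}+[-\tau,\tau]^\cK\bigr)+\R\mathbf 1 .
\]
\end{definition}

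Our game has a \emph{candidate} $i$ and a \emph{damper} $i'$ for each $i\in\cC$, and one \emph{trigger}, labeled $0$. Let $\cR$ be the set of candidates and dampers, let $\cK=\cR\cup\{0\}$, and write $\spr(u)=\max_\cR u-\min_\cR u$. Each candidate reinforces itself, but the dampers hold all candidates in a tie. Meanwhile the trigger catches up. When it moves, it shuts out the dampers, and the candidate that has just moved keeps its lead forever.

\begin{lemma}[Lottery game]\label{lem:game}
For every positive probability vector $p$ on $\cC$ and every $\eps\in(0,1)$, there are a matrix $G$ and constants $\tau,C,L>0$ with the following properties.
\begin{enumerate}
\item[(a)] \textbf{Draw.} Let $u^0,\dots,u^S$ be a $\tau$-play on $\cR$ with unit steps, and put $g_s=\max_\cR u^s-u^s_0$. Then $g_{s+1}\le g_s-2$. If
\[
C\spr(u^0)+C+L\le g_0\le S,
\]
then for each $i\in\cC$ the intervals $(g_{s+1}+1,\,g_s-1)$ with $k_s=i$ cover at least a fraction $(1-\eps)p_i$ of $[0,L]$.
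\item[(b)] \textbf{Lock.} If a $\tau$-play on $\cK$ begins with a candidate $i$ followed by $0$, then all its moves are $i$ or $0$. At all times, the total step $X$ of the $i$-moves and the total step $Y$ of the $0$-moves satisfy $Y\le\eps X+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: The matrix.} On $\R^\cR$, let $Q$ be block diagonal, with the positive definite block $\left(\begin{smallmatrix}1&2\\2&5\end{smallmatrix}\right)$ on each pair $(i,i')$. With $\bar e=\mathbf 1/|\cR|$, put
\[
v_i=3e_i-2e_{i'}-\bar e,\qquad v_{i'}=e_{i'}-\bar e,\qquad G_{lk}=-(Qv_k)_l\quad(l,k\in\cR).
\]
Direct computation gives $G_{ii}-G_{ji}=1$ for distinct candidates $i,j$. Let $B=\max_{l,k\in\cR}|G_{lk}|$, $B'=2B+4$ and $p_{i'}=0$. For a large $K$ chosen below, let $R=3+(K+B')/\eps$ and
\[
G_{0k}=Kp_k+B+3\quad(k\in\cR),\qquad G_{i0}=R,\qquad G_{i'0}=-1,\qquad G_{00}=0 .
\]
We always take $\tau\le1/10$. In the setting of (a), this gives
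\begin{equation}\label{eq:decrement}
Kp_{k_s}+2\le g_s-g_{s+1}\le Kp_{k_s}+B'.
\end{equation}

\textbf{Step 2: The scores are driven to a tie.} In this step and the next, constants depend only on $|\cR|$. The seminorm on $\R^\cR$ given by
\[
|u|^2=\min_{c\in\R}\,(u-c\mathbf 1)^\top Q^{-1}(u-c\mathbf 1)
\]
is equivalent to $\spr(u)$. If $k$ maximizes $u$, then $v_k\cdot u\ge u_k-\bar e\cdot u\ge\spr(u)/|\cR|$. Since $v_k$ has coordinate sum zero,
\[
|u-Qv_k|^2\le|u|^2-2v_k\cdot u+v_k^\top Qv_k\le|u|^2-2c_1|u|+c_2
\]
for constants $c_1,c_2>0$. So an exact move lowers $|u|$ by at least $c_1/2$ whenever $|u|\ge c_2/c_1$. For small $\tau$, an approximate move then lowers it by at least $c_1/4$. Every move changes $|u|$ by $O(1)$. Hence $\spr(u^s)=O(1)$ for all $s\ge s_0$, where $s_0=O(\spr(u^0)+1)$.

\textbf{Step 3: Candidates move equally often.} Take $N$ consecutive moves from time $s_0$ onward, of which $N_k$ equal $k$. Put $v=\sum_kN_kv_k$. Step 2 gives $\spr(Qv)=O(1+\tau N)$. Since $v$ has coordinate sum zero, $v^\top Qv\le\|v\|_1\spr(Qv)$, and so $\|v\|_\infty=O(1+\tau N)$. The $i$th coordinate of $v$ is $3N_i-N/|\cR|$. Therefore
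\begin{equation}\label{eq:freq}
N_i/N=f+O(\tau+1/N)\quad(i\in\cC),\qquad f=1/(3|\cR|).
\end{equation}

\textbf{Step 4: The draw.} Once $K$ is fixed, \eqref{eq:decrement} lets us choose $C$ so that the hypothesis of (a) forces $s_0\le S$ and $g_{s_0}\ge L$. It also forces $g_S\le0$. Consider the $N$ moves with $[g_{s+1},g_s]\subseteq[0,L]$. They are consecutive, they occur from time $s_0$ onward, and they leave length at most $2(K+B')$ uncovered. In particular $N\ge L/(K+B')-2$. The fraction in (a) is therefore at least
\[
\frac{Kp_iN_i}{K\sum_{j\in\cC}p_jN_j+B'N+2(K+B')}.
\]
By \eqref{eq:freq}, this tends uniformly to $p_iKf/(Kf+B')$ as $\tau\to0$ and $L\to\infty$. Choose $K$ large, then $\tau$ small and $L$ large.

\textbf{Step 5: The lock.} Suppose at least two moves have been made, all equal to $i$ or $0$. We show that the next move is also $i$ or $0$.

For a damper $k$, the difference $u_k-u_0$ is at most $0$ just before the second move. Each $i$-move and each $0$-move strictly lowers it. So the next move is not a damper.

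The difference $u_0-u_i$ is at most $0$ initially and at least $0$ just before the second move. It falls only in $0$-moves, which start from a nonnegative value. Hence
\[
-(R+1)a_0\le u_0-u_i\le(K+B')X-(R-1)Y .
\]
This gives $Y\le\eps X+2a_0$. Since $X\ge a_0$, it also gives $Y\le3X$. For any other candidate $j$,
\[
u_j-u_i\le-X+2\tau(X+Y)\le-X+8\tau X<0,
\]
so the next move is not $j$.
\end{proof}

\section{Greedy Boosting Can Play Any Game}\label{sec:sim}

Let $\Pi_k$ denote conditional expectation given block $k$. Let $\hat x_k$ be $x_k$ standardized to mean $0$ and variance $1$ under $\pi$. Near $\pi_*$, every value of a block has probability bounded below. This has two consequences that we use freely. First, $\hat x_k$ and $\Pi_kg$, for fixed $g$, are Lipschitz in $\pi$ in the supremum norm. Second, a function $g$ of one block satisfies $\sup|g|=O(\|g\|)$.

\subsection{Each Tree Reads One Block}

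\begin{lemma}[Tree shape]\label{lem:shape}
There is $\delta_0>0$ with the following property. If $\|\pi-\pi_*\|_1\le\delta_0$ and $\|r-bz\|\le\delta_0b$ for some $b>0$, then the greedy tree for $r$ has root $x_k$, uses only block $k$, and equals $\Pi_kr$, where $k$ maximizes $\ip r{\hat x_k}$.
\end{lemma}

\begin{proof}
First take $\pi=\pi_*$ and $r=z$. At the root, sensors have gain $\rho$ and flags have gain $0$. Now consider a node that fixes $x_k,w_{k,1},\dots,w_{k,l-1}$. There $z=\pm\prod_{l'\ge l}w_{k,l'}$ has variance $V_l$. We compare the fractions of this variance that the possible splits remove.
\begin{itemize}
\item The flag $w_{k,l}$ removes $1-V_{l+1}/V_l\ge(1+\rho)/2$.
\item A later flag of block $k$ is independent of $w_{k,l}$, so it removes at most $(1-\rho)/2$.
\item A flag of another block removes nothing.
\item Another sensor has covariance $\mu V_l$ with $z$ and variance $1-\rho(1-V_l)\ge V_l$, so it removes at most $\rho$.
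\end{itemize}
Thus $w_{k,l}$ wins strictly.

These finitely many gains are continuous in $\pi$ at $\pi_*$. The square root of a gain is the norm of a projection of $r$, so it is homogeneous and $1$-Lipschitz in $r$. The strict comparisons therefore persist for small $\delta_0$. Finally, the root gain of $x_k$ is $\ip r{\hat x_k}^2$, and $\ip r{\hat x_k}$ is positive because it is close to $b\mu$.
\end{proof}

\subsection{Encoding the Game in Rare Errors}

Fix any finite set $\cK$ disjoint from $[m]$, any matrix $G\in\R^{\cK\times\cK}$, vectors $q_k\in\Delta_m$ for $k\in\cK$, and a finite $H\ge1$. Use one block for each index in $[m]\cup\cK$. For a small parameter $\sigma>0$, put
\[
\theta=\sigma^2,\qquad\lambda=4\mu\theta,\qquad\kappa=\sigma^6 .
\]
From now on, constants in $O(\cdot)$ may depend on the fixed data. They do not depend on $\sigma$, $\eta$, the round, or the problem. For $k\in\cK$, define
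\[
M_{lk}=\begin{cases}q_{kl}&l\in[m],\\ \sigma(G_{lk}-G_{kk})&l\in\cK,\end{cases}
\qquad \nu_{lk}=\mu(2M_{lk}-1).
\]
For small $\sigma$, every $\nu_{lk}$ lies in $(-1,1)$.

To draw from the distribution $\pi_\sigma$, first draw from $\pi_*$. Then, independently for each $k\in\cK$, negate the flag $w_{k,1}$ with probability
\[
\theta\prod_{l\ne k}\frac{1+\nu_{lk}\xi_l}{1+\mu\xi_l}.
\]
No sensor and no flag of the group is changed, and $\|\pi_\sigma-\pi_*\|_1=O(\sigma^2)$. Put
\[
\zeta_l=x_l-\mu z,\qquad y_\sigma=z+\frac\kappa{1-\rho}\sum_l\zeta_l .
\]
Under $\pi_\sigma$, the $\zeta_l$ are orthogonal to each other and to $z$, with $\|\zeta_l\|^2=1-\rho$. So $\ip{y_\sigma}{\zeta_l}=\kappa$ for every $l$.

\begin{lemma}[Encoding]\label{lem:encode}
Under $\pi_\sigma$, for $j\in[m]$ we have $\Pi_j\zeta_j=x_j-\mu z_j$ and $\Pi_j\zeta_l=0$ for $l\ne j$. For $k\in\cK$ and every $l$,
\[
\ip{\zeta_l}{\Pi_kz}=\lambda(1-M_{lk})+O(\sigma^4).
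\]
\end{lemma}

\begin{proof}
The first claim holds because block $j$ determines $z=z_j$ and is independent of $\xi_l$ for $l\ne j$.

For the second, let $\chi$ indicate that $w_{k,1}$ was negated. The product above is a likelihood ratio, so $\E\chi=\theta$ and $\E[\xi_l\chi]=\theta\nu_{lk}$ for $l\ne k$. Put $\bar\chi=\E[\chi\mid\text{block }k]$, which is $O(\theta)$ uniformly. Since $z=z_k(1-2\chi)$, we have $\Pi_kz=z_k(1-2\bar\chi)$. Hence
\[
\ip z{\Pi_kz}=\E(1-2\bar\chi)^2=1-4\theta+O(\theta^2).
\]
For $l\ne k$ we have $\E[\xi_l\mid\text{block }k]=\mu+O(\theta)$, and so
\[
\ip{x_l}{\Pi_kz}=\E[\xi_l(1-2\chi)(1-2\bar\chi)]
=\mu-2\theta\nu_{lk}-2\theta\mu+O(\theta^2)=\mu-\lambda M_{lk}+O(\theta^2).
\]
The last expression is also valid for $l=k$, because $\ip{x_k}{\Pi_kz}=\ip{x_k}z=\mu$ and $M_{kk}=0$. Subtract $\mu\ip z{\Pi_kz}$.
\end{proof}

\subsection{The Simulation Theorem}

Define the \emph{scores} $\gamma_l(t)=\ip{r_t}{\hat x_l-\mu z}$. They are ordered in the same way as the numbers $\ip{r_t}{\hat x_l}$. For nonempty $\cK'\subseteq\cK$, the \emph{$\cK'$-run} is
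\[
r_0=y,\qquad r_{t+1}=r_t-\eta\Pi_{k_t}r_t,\qquad k_t\in\arg\max_{l\in[m]\cup\cK'}\gamma_l(t),
\]
with ties broken as in the greedy tree. Round $t$ is a \emph{control round} if $k_t\in\cK$, and a \emph{group round} otherwise. For $j\in[m]$ and $k\in\cK$, record usage by
\[
\omega_j(T)=\eta\sum_{t<T:\,k_t=j}b_t,\qquad
A_k(T)=\frac{\lambda\eta}\kappa\sum_{t<T:\,k_t=k}b_t,\qquad A=\sum_{k\in\cK}A_k .
\]
Control rounds will be rare. A control round with root $k$ gives each group sensor $j$ a lead proportional to $q_{kj}$, and many group rounds are then needed to use up these leads.

\begin{theorem}[Simulation]\label{thm:sim}
Let $\sigma$ be small enough. Suppose that $\|\pi-\pi_\sigma\|_1\le\kappa^4$, $\|y-y_\sigma\|\le\kappa^2$ and $\eta\le\kappa^2$, and that the $\cK'$-run begins with a control round. Then the following hold up to round $H/\eta$.
\begin{enumerate}
\item[(a)] There are $O(\sigma^4/\eta)$ control rounds, and $\|r_t-b_tz\|=O(\sigma^4)$. If $\cK'=\cK$, the run is greedy boosting.
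\item[(b)] The vector $u=(\gamma_k)_{k\in\cK}/(\sigma\lambda\eta)$ changes by $O(\sigma)$ over any stretch of consecutive group rounds. Observed at the control rounds $t$, it is an $O(\sigma)$-play of $G$ on $\cK'$ with steps $b_t$.
\item[(c)] $A(T)=1-b_T+O(\sigma)$ and $\omega_j(T)=\sum_kA_k(T)q_{kj}+O(\sigma)$.
\item[(d)] If $\cK'=\cK$, then
\[
\varphi_{x_j}(F_T)=\varphi_*\omega_j(T)+O(\sigma),\qquad
\psi_{x_j}(T)=\rho\,\eta(2-\eta)\sum_{t<T:\,k_t=j}b_t^2+O(\sigma).
\]
Both importances of every feature outside blocks $1,\dots,m$ are $O(\sigma)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In this range $e^{-2H}\le b_t\le1$ and $\|r_t\|\le\|y\|=O(1)$. Also $\gamma_l(0)=\kappa+O(\kappa^2)$ for every $l$. Put $\Gamma=\max_{\cK'}\gamma$. We argue by induction on $T$, assuming
\begin{equation}\label{eq:ind}
A(t)\le2\quad\text{and}\quad0\le\Gamma(t)\le2\kappa\qquad(t<T).
\end{equation}
One round raises $A$ by at most $\lambda\kappa$, so $A(T)\le3$. Steps 1--4 concern times $t\le T$ and use only these bounds, so their constants do not grow with $T$.

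\textbf{Step 1: The residual keeps its direction.} The bound $A(T)\le3$ allows at most $3e^{2H}\kappa/(\lambda\eta)=O(\sigma^4/\eta)$ control rounds. We have the identity
\[
r_{t+1}-b_{t+1}z=(I-\eta\Pi_{k_t})(r_t-b_tz)+\eta b_t(z-\Pi_{k_t}z).
\]
In a group round, $\|z-\Pi_jz\|\le\|z-z_j\|\le2\kappa^2$, since $z=z_j$ almost surely under $\pi_\sigma$. In a control round, $\|z-\Pi_kz\|\le1$. As $\|y-z\|=O(\kappa)$, summing gives $\|r_t-b_tz\|=O(\sigma^4)$. Lemma~\ref{lem:shape} then identifies the $\cK$-run with greedy boosting.

\textbf{Step 2: One round.} Round $t$ lowers $\gamma_l$ by $\eta\ip{r_t}{\Pi_{k_t}(\hat x_l-\mu z)}$. Lemma~\ref{lem:encode} and Step 1 give
\begin{equation}\label{eq:round}
\gamma_l(t+1)-\gamma_l(t)=
\begin{cases}
-\eta\gamma_j(t)\mathbf 1_{l=j}+O(\eta\kappa^2)&k_t=j\in[m],\\[2pt]
-\lambda\eta b_t\bigl(1-M_{lk}+O(\sigma^2)\bigr)&k_t=k\in\cK .
\end{cases}
\end{equation}
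So a control round with root $k$ lowers $\Gamma$ by $\lambda\eta b_t(1+O(\sigma))$. It changes the \emph{lead} $\ell_j=\gamma_j-\Gamma$ of group sensor $j$ by $\lambda\eta b_t(q_{kj}+O(\sigma))$. Summing the changes of $\Gamma$ gives
\begin{equation}\label{eq:level}
\Gamma(t)/\kappa=1-A(t)+O(\sigma).
\end{equation}

\textbf{Step 3: Leads stay small.} For an upper bound, go back to the last control round. It began with $\ell_j\le0$ and added $O(\lambda\eta)=O(\kappa^2)$. Each later round added at most $O(\eta\kappa^2)$, because $\gamma_j\ge\Gamma\ge0$ whenever $j$ is the root.

For a lower bound, go back to the last round with root $j$. It began with $\ell_j\ge0$ and subtracted $O(\eta)=O(\kappa^2)$. If there was no such round, start from $\ell_j(0)=O(\kappa^2)$. The later rounds subtracted $O(\kappa^2+\sigma\kappa A(t))$ in total.

Thus $|\ell_j|=O(\sigma\kappa)$ throughout. Now sum the changes of $\ell_j$, and replace $\gamma_j$ by $\Gamma+O(\sigma\kappa)$:
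\begin{equation}\label{eq:work}
\eta\sum_{t'<t:\,k_{t'}=j}\Gamma(t')/\kappa=\sum_kA_k(t)q_{kj}+O(\sigma).
\end{equation}

\textbf{Step 4: The level follows $b_t$.} Sum \eqref{eq:work} over $j$. Including the control rounds on the left costs $O(\sigma^4)$. With \eqref{eq:level}, this gives
\[
\Gamma(t)/\kappa+\eta\sum_{t'<t}\Gamma(t')/\kappa=1+O(\sigma).
\]
The sequence $b_t$ satisfies the same equation without error. So $E_t=\Gamma(t)/\kappa-b_t$ and $S_t=\eta\sum_{t'<t}E_{t'}$ satisfy $E_t+S_t=O(\sigma)$. From $S_{t+1}=(1-\eta)S_t+\eta(E_t+S_t)$ we get $S_t=O(\sigma)$, and hence
\[
\Gamma(t)=\kappa\bigl(b_t+O(\sigma)\bigr).
\]
Substituting into \eqref{eq:level} and \eqref{eq:work} proves (c). It also proves \eqref{eq:ind} at $t=T$ when $\sigma$ is small. This closes the induction, so (a) and (c) hold up to round $H/\eta$.

\textbf{Step 5: Group rounds do not disturb the game.} Let $\Phi=\sum_j\max(\ell_j+\kappa\eta,0)$. Just after a control round, $\Phi=O(\lambda\eta)$. In a round with root $j\in[m]$, we have $\ell_j\ge0$ and $\gamma_j\ge\Gamma\ge c\kappa$, where $c=e^{-2H}/2$. By \eqref{eq:round}, that round lowers $\Phi$ by at least $c\kappa\eta/2$. So a stretch of group rounds has length $O(\lambda/\kappa)$. Over the stretch, each $\gamma_k$ with $k\in\cK$ moves by $O(\lambda\eta\kappa)$, and $u$ moves by $O(\sigma^5)$. By \eqref{eq:round}, a control round adds $b_t(Ge_{k_t}+O(\sigma))$ to $u$, up to a multiple of $\mathbf 1$. This proves (b).

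\textbf{Step 6: Reading the attributions.} In a group round, $\|\Pi_jr_t-b_tz_j\|\le\|r_t-b_tz_j\|=O(\sigma^4)$. The difference is a function of one block, so the same bound holds uniformly. Control trees are uniformly $O(1)$. By (a),
\[
\sup\Bigl|F_T-\sum_{j\in[m]}\omega_j(T)z_j\Bigr|=O(\sigma^4).
\]
Features outside block $j$ have Shapley value zero in $z_j$, and $\varphi_{x_j}(z_j)=\varphi_*+O(\sigma^2)$. This gives the SHAP claims.

The sensor $x_j$ is split only in rounds with root $j$, where its gain is $\ip{r_t}{\hat x_j}^2=\rho b_t^2+O(\sigma^2)$. Features outside the group's blocks are split only in control rounds. This gives the gain claims.
\end{proof}

\section{Proof of the Attribution Lottery}\label{sec:proof}

Take $G,\tau,C,L$ from Lemma~\ref{lem:game}, applied with $\eps/8$. Give candidate $i$ its prescribed vector $q_i$, and give the other strategies arbitrary vectors in $\Delta_m$. In Steps 1--4, $H$ is finite and $\sigma$ is fixed and small enough.

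\medskip\noindent\textbf{Step 1: The open set.} Consider the following strict conditions on a problem and its initial scores:
\begin{gather*}
\|\pi-\pi_\sigma\|_1<\kappa^4,\qquad\|y-y_\sigma\|<\kappa^2/2,\\
\max_\cR\gamma>\max_{[m]}\gamma,\qquad\max_\cR\gamma-\gamma_0>C\spr(\gamma)+\kappa^3 .
\end{gather*}
They hold at $\pi_\sigma$ with target $y_\sigma+\frac{2\kappa^3}{1-\rho}\sum_{k\in\cR}\zeta_k$. They still hold after a small perturbation gives $\pi$ full support. Let $\cU$ be an open ball of problems satisfying them, on which $\min_a\pi(a)$ is bounded below. For small $\sigma$, these problems are within $\eps$ of $(\pi_*,z)$.

Fix two points $a^+,a^-$ of the cube that differ only in the trigger's sensor, with $x_0(a^\pm)=\pm1$. Define
\[
f_\pi=\frac{\operatorname{sd}_\pi(x_0)}2\left(\frac{\mathbf 1_{a^+}}{\pi(a^+)}-\frac{\mathbf 1_{a^-}}{\pi(a^-)}\right).
\]
Then $\ip{f_\pi}{\hat x_0}=1$, and $f_\pi$ is orthogonal to every function that does not depend on $x_0$. So adding $cf_\pi$ to a residual raises $\gamma_0$ by $c$. It changes no other score, and no tree $\Pi_kr$ with $k\ne0$. Steps 2 and 3 prove the following deterministic statement.

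\begin{quote}
$(\star)$ There is $\eta_0>0$ such that, for all $\eta\le\eta_0$, $(\pi,y)\in\cU$ and $i\in\cC$, boosting on $(\pi,\,y+\beta\sigma\lambda\eta f_\pi)$ has profile $q_i$ for at least a fraction $(1-\eps)p_i$ of the values $\beta\in[0,L]$.
\end{quote}
For small $\eta_0$, all these shifted problems satisfy the hypotheses of Theorem~\ref{thm:sim}.

\medskip\noindent\textbf{Step 2: Timing the trigger.} Follow the $\cR$-run on $(\pi,y)$, in which the trigger is never chosen. Let $0=t_0<\dots<t_S$ be its control rounds before round $T'=\lfloor\sqrt\sigma/\eta\rfloor$. In this range $b_t=1-O(\sqrt\sigma)$. So Theorem~\ref{thm:sim}(b) gives a $\tau$-play on $\cR$ with unit steps.

We check the hypothesis of Lemma~\ref{lem:game}(a). By Theorem~\ref{thm:sim}(c), $A(T')\ge\sqrt\sigma/2$, and hence $S+1\ge\kappa\sqrt\sigma/(2\lambda\eta)$. Initial scores differ by $O(\kappa^2)$, so $g_0=O(\kappa^2/(\sigma\lambda\eta))\le S$. The last condition defining $\cU$ gives
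\[
g_0>C\spr(u^0)+\kappa^3/(\sigma\lambda\eta)\ge C\spr(u^0)+C+L
\]
for small $\eta_0$. The lemma therefore applies. At least a fraction $(1-\eps)p_i$ of the values $\beta\in[0,L]$ satisfy
\[
g_{s+1}+1<\beta<g_s-1\quad\text{for some $s$ such that round $t_s$ has root $i$.}
\]

Fix such a $\beta$. By Theorem~\ref{thm:sim}(b), the gap $\max_\cR u-u_0$ moves by less than $1/4$ over any stretch of group rounds. So in the $\cR$-run it exceeds $\beta$ at the start of every round up to $t_s$. The shift lowers this gap by exactly $\beta$. Hence greedy boosting on the shifted problem builds the same trees as the $\cR$-run through round $t_s$.

After that round, the gap in the shifted run is less than $g_{s+1}+1/4-\beta<-3/4$. It stays negative until the next control round, whose root is therefore the trigger.

\medskip\noindent\textbf{Step 3: The profile.} Apply Lemma~\ref{lem:game}(b) to the control rounds of the shifted run, starting at $t_s$. All of them have root $i$ or $0$, and $A_0\le\frac\eps8A_i+2\lambda\eta/\kappa$. Also $A(t_s)=O(\sqrt\sigma)$. Thus $A-A_i\le\eps/8+O(\sqrt\sigma)$ at all times. Theorem~\ref{thm:sim}(c) gives
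\[
|\omega_j(T)-(1-b_T)q_{ij}|\le\eps/8+O(\sqrt\sigma)\qquad(T\le H/\eta).
\]
The quantity inside the absolute value is $\eta\sum_{t<T}b_t(\mathbf 1_{k_t=j}-q_{ij})$. The weights $b_t$ decrease from $1$, so summation by parts gives the same bound for $\eta\sum_{t<T}b_t^2(\mathbf 1_{k_t=j}-q_{ij})$. Since $\eta(2-\eta)\sum_{t<T}b_t^2=1-b_T^2$, Theorem~\ref{thm:sim}(d) shows that the run has profile $q_i$, even with accuracy $\eps/2$. This proves $(\star)$.

\medskip\noindent\textbf{Step 4: Sampling.} Let $\mathcal G$ be generated by all inputs and by the labels of the shared rows. Given $\mathcal G$, the two empirical problems are independent. Each lies in $\cU$ with probability tending to one, because $\cU$ is open.

Take either one. Given $\mathcal G$, its label sums at the different inputs are independent Gaussians. With probability tending to one, the sums at $a^+$ and $a^-$ have variances of order $n'$. The shift in $(\star)$ changes only these two sums, each by $O(n\eta_n)$. So it changes the conditional law of $\hat y$ by $O(n\eta_n/\sqrt{n'})=o(1)$ in total variation, uniformly in $\beta\in[0,L]$. Average over $\beta$ and apply $(\star)$:
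\[
\Pr[\text{profile }q_i\mid\mathcal G]\ge(1-\eps)p_i\Pr[(\hat\pi,\hat y)\in\cU\mid\mathcal G]-o_P(1)=(1-\eps)p_i-o_P(1).
\]
Multiplying the bounds for the two runs and taking expectations proves (ii). The bound for one run, with $n'=n$, proves (i).

\medskip\noindent\textbf{Step 5: Infinite horizon.} Append $D$ coordinates to the cube, uniform and independent under $\pi_*$ and $\pi_\sigma$. Call the new cube $\cX$. Add one further feature for each $a\in\cX$, namely the indicator of $a$. Under $\pi_*$, every subcube that fixes at most $d$ coordinates has mass at least some $c_0\in(0,1]$ that does not depend on $D$.

Lemma~\ref{lem:shape} remains true for large $D$ and small $\delta_0$. Indeed, the new coordinates have gain $0$ at $(\pi_*,z)$. The indicator of $a$ has gain at most $4\pi(a)\le4(2^{-D}+\delta_0)$ for $r=z$, while the winning gains do not depend on $D$. We also require $d2^{-D}+\delta_0\le c_0/2$. Theorem~\ref{thm:sim} and Steps 1--3 now apply unchanged, for any finite horizon $H'$. It remains to control the later trees.

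The root split is at least as good as isolating any single point $a$. So $\|h_t\|^2\ge\max_a\pi(a)r_t(a)^2\ge\|r_t\|^2/|\cX|$. By \eqref{eq:energy}, $r_t\to0$, and
\[
\|r_t\|-\|r_{t+1}\|\ge\frac{\eta\|h_t\|^2}{2\|r_t\|}\ge\frac{\eta\|h_t\|}{2\sqrt{|\cX|}}
\]
whenever $r_t\ne0$.

Next consider any leaf $W$ of any tree. If its path requires the indicator of some $a$ to be on, then $W=\{a\}$. Every coalition value of the leaf's indicator function is then nonnegative with mean at most $\pi(a)$, so $\varphi_x(\mathbf 1_W)\le2\pi(W)$. Otherwise $W$ is a subcube that fixes at most $d$ coordinates, with at most $d$ points removed. Then $\pi(W)\ge c_0/2$, and $\varphi_x(\mathbf 1_W)\le1\le2\pi(W)/c_0$. Summing over the leaves gives $\varphi_x(h_t)\le2\|h_t\|/c_0$.

Let $T_1=\lfloor H'/\eta\rfloor$. After round $T_1$, each SHAP importance therefore changes by at most $4\sqrt{|\cX|}\,\|r_{T_1}\|/c_0$. By \eqref{eq:energy}, each gain importance changes by at most $\|r_{T_1}\|^2$. The target values in Definition~\ref{def:profile} change by at most $b_{T_1}\le e^{1-H'}$. Finally, $\|r_{T_1}\|\le b_{T_1}+O(\sigma^4)$.

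Both $|\cX|$ and $c_0$ were fixed before $H'$. Choose $H'$ large, and then $\sigma$ small, so that these changes total at most $\eps/2$. Then $(\star)$ holds with $H=\infty$, and Step 4 completes the proof. \qed

\section{Exact Trees: No Lottery (Contrast)}

Call a weak learner \emph{exact} if it returns a nearest point to the residual in a fixed class of functions that is closed under scalar multiplication. Greedy stumps are exact, and so are globally optimal trees of any depth. Boosting with an exact learner is a subgradient method \citep{fgm}. The next estimate is the classical contraction argument for such methods \citep{brezis}. We include it to show that the condition $d\ge2$ is needed.

\begin{proposition}[Exact learners are stable]\label{prop:exact}
Boost an exact learner on $(\pi,y)$ and on $(\pi',y')$, with learning rates at most $\bar\eta$. Suppose $|\pi'/\pi-1|\le\delta\le1/2$ and $\|y\|_\pi,\|y'\|_{\pi'}\le1$. Interpolate each residual linearly in its own training time $s=\eta t$. Then
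\[
\|r(s)-r'(s)\|_\pi^2\le\|y-y'\|_\pi^2+12\bar\eta+24\delta s .
\]
\end{proposition}

\begin{proof}
All norms are under $\pi$. Let $\bar r,\bar r'$ be the residuals at the start of the current rounds, and let $h,h'$ be their trees. Exactness gives
\[
\|\bar r-h\|^2\le\|\bar r-h'\|^2,\qquad\|\bar r'-h'\|^2\le(1+4\delta)\|\bar r'-h\|^2 .
\]
Since $\|\bar r'-h\|^2\le(\sqrt2+1)^2<6$, adding these gives $-2\ip{\bar r-\bar r'}{h-h'}\le24\delta$. Hence
\[
\frac{\mathrm d}{\mathrm ds}\|r-r'\|^2=-2\ip{r-r'}{h-h'}\le24\delta+4\bar\eta(\|h\|^2+\|h'\|^2).
\]
By \eqref{eq:energy}, $\int\|h\|^2\,\mathrm ds\le1$ and $\int\|h'\|^2\,\mathrm ds\le2$. Integrate.
\end{proof}

On a full cube, at a fixed training time, the fitted model and its SHAP importances therefore converge in probability to nonrandom limits as $n\to\infty$ and $\eta\to0$. Together with Theorem~\ref{thm:main}, this gives a dichotomy.

\begin{center}\small
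\begin{tabular}{@{}ll@{}}
\toprule
Weak learner & Limiting laws of the SHAP shares\\
\midrule
Stumps, or optimal trees of any depth & Point masses only\\
Greedy trees of any depth $d\ge2$ & Every law, to any accuracy, on an open set\\
\bottomrule
\end{tabular}
\end{center}

\section{Related Work}

\paragraph{Attribution instability.}
The closest work is \citet{impossibility,firstmover}. Their first-mover picture has one dominant feature, chosen uniformly from the group. A winner-take-all version of it is the case of Theorem~\ref{thm:main} in which the $q_i$ are the vertices of $\Delta_m$ and $p$ is uniform. \citet{fisher} and \citet{laberge} study the attributions available among good models, while we study the distribution that one algorithm selects. \citet{slack} manipulate explanations by designing the model. Here the training procedure is unchanged. \citet{kelly} reports empirically that deleting one row can visibly change a boosted model.

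\paragraph{Boosting dynamics and games.}
\citet{dd1,dd2,dd3} obtain their limit theorems after smoothing the greedy split rule, and \citet{anchoring} assume an approximate optimization oracle. That small greedy steps equalize competing correlations is familiar from least angle regression \citep{lars}. \citet{fs} connect boosting with zero-sum games, and \citet{rds} exhibit cycles of AdaBoost. \citet{afp} prove a universality theorem for replicator dynamics in matrix games. Theorem~\ref{thm:sim} embeds fictitious play for arbitrary payoff matrices in an algorithm whose training loss never increases.

\paragraph{Randomness from vanishing noise.}
Nonsmooth systems can funnel an open set of initial conditions into a point at which determinism fails \citep{jeffrey}. Random limits of this kind are known as spontaneous stochasticity \citep{dmr}. These works suggested the design of Lemma~\ref{lem:game}. The passage from fine stripes to probabilities in Step 4 of \S\ref{sec:proof} is Poincar\'e's method of arbitrary functions, as used for coin tossing by \citet{keller}.

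\section{Discussion}

\paragraph{Implications.}
Correlation alone does not constrain the attribution ratio or the law of the ranking, since Theorem~\ref{thm:main} holds for every $\rho$. Attributions need not become Gaussian as the sample grows. Majority vote over retrained models can cycle, as it does in the opening example. Averaging over retrained models, as in \textsc{Dash} \citep{firstmover}, still reduces variance. But it need not give equal credit to nearly exchangeable features, because the prescribed law may be concentrated at any point of $\Delta_m$.

\paragraph{Limitations.}
The open sets are small, and the number of auxiliary features grows linearly with the number of prescribed outcomes. We treat squared loss and binary features, without per-tree subsampling. The learning rate must shrink with the sample size. At fixed $\eta$ and $T$ the algorithm makes finitely many comparisons, and if none is a tie then the importances concentrate. The infinite-horizon statement uses redundant one-hot features. Some redundancy is necessary there for SHAP, because on a full cube a model that has converged to $y$ has determined SHAP values.

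\paragraph{Open problems.}
Does a lottery occur with substantial probability on random datasets with many features? Can it occur for Gaussian features with a linear target? How much per-tree subsampling is needed to remove it?

\end{document}
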